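\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qed}{\mbox{$\Box$}\medskip}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}

\title{Likelihoods for Directed Acyclic Graphical Models and the
Characterization of the Gaussian and Multinomial Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that the assumptions by which Geiger and Heckerman determine the
parameter prior of a DAG model also determine the form of its likelihood. We
consider arbitrary regular parametric families of local distributions that can
represent independence, and require that all complete DAGs define the same
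model. For $n\ge3$ real variables with smooth densities, if dependence can
propagate along chains, then the model is the multivariate normal family, with
unknown or with zero mean, after a fixed transformation of each variable.
Normality can therefore be removed from the hypotheses of the characterization
of the normal-Wishart prior. For arbitrary state spaces, when the local families
are defined for any number of variables of each type, all dependence is carried
by a normal vector and a finite contingency table that are independent of each
other. In particular, no such model lets a discrete variable depend on a
continuous one. We do not assume an exponential family, linear regressions, or
additive noise.
\end{abstract}

\section{Introduction}

A Directed Acyclic Graphical (DAG) model for variables $X_1,\ldots,X_n$ is built
from a graph and, for each node, a parametric family of distributions of that
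node given its parents. Bayesian selection among such models calls for a
likelihood and a parameter prior for every graph that a search may visit. Geiger
and Heckerman (1999, 2002) gave five assumptions under which one prior generates
all the others, and under which graphs that encode the same independence
statements receive the same marginal likelihood. Two instances are in general
use. Multinomial distributions with a Dirichlet prior yield the BDe score
(Heckerman, Geiger, and Chickering, 1995). Normal linear regressions with a
normal-Wishart prior yield the BGe score (Geiger and Heckerman, 2002; Kuipers,
Moffa, and Heckerman, 2014).

Once either likelihood is chosen, there is little freedom in the prior. For a
Gaussian likelihood and $n\ge3$, global parameter independence forces the
normal-Wishart distribution (Geiger and Heckerman, 1999). For a multinomial
likelihood, global and local parameter independence force the Dirichlet
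distribution (Geiger and Heckerman, 1997). These results do not say which
likelihoods can be chosen. Geiger and Heckerman (2002, Section~2) formulate
their method for any family that meets the assumptions, and remark that they know
of no further example. That there are just two such scores is sometimes stated as
a fact (e.g., Ghosh, Renooij, and Kononova, 2026), but we know of no proof. The
question arises whenever the data are skewed, heavy tailed, counts, or a mixture
of discrete and continuous measurements.

Two lines of earlier work are related to it. The first concerns {\em cuts},
statistics whose marginal and conditional distributions have variation
independent parameters (Barndorff-Nielsen, 1978; see also Dawid and Lauritzen,
1993). In our setting every subset of the variables is a cut. Barndorff-Nielsen
and Koudou (1995) study cuts in natural exponential families, and Bar-Lev et al.\
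(1994) classify the natural exponential families whose one dimensional margins
are again of that kind. The exponential form and its sufficient statistic are
given in advance in these papers. The second line shows that particular classes
of local distributions distinguish between orderings of the variables. Examples
are linear non-Gaussian models (Shimizu et al., 2006), additive noise models
(Hoyer et al., 2008), conditionally parametric models (Bodik and Chavez-Demoulin,
2025), and models that join ordinal to exponential family nodes (Mishra and
Mitra, 2026). Each of these starts from a specified functional form.

We make no assumption about functional form. Our first result is the following;
its hypotheses are stated in full in Section~2.

\medskip
\noindent{\bf Theorem}
{\em Let $X_1,\ldots,X_n$, $n\ge3$, be real variables with regular parametric
families of smooth local densities. Suppose that all complete DAG models
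represent the same set $\M$ of distributions, that $\M$ contains a distribution
with independent coordinates, and that the two ends of every chain
$X_i\to X_j\to X_k$ can be dependent. Then, after a fixed transformation of each
variable, $\M$ is the set of all nonsingular normal distributions, or of all
those with mean zero.}
\medskip

The proof has two parts. In Section~2 we show that equivalence of the complete
models produces an exponential family inside $\M$, whose statistics are closed
under conditional cumulants. In Section~3 we show that a finite dimensional space
can have this closure property only if the statistics that transmit dependence
take finitely many values or have a normal component. This gives the theorem
above (Theorem~\ref{thm:gauss}) and the uniqueness of the BGe score.

Our second result, in Section~4, covers arbitrary state spaces. If the local
families are defined for any number of variables of each type, then all
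dependence in the model comes from a normal vector and an independent finite
table (Theorem~\ref{thm:general}). A characterization of the multinomial family
follows (Theorem~\ref{thm:multi}).

\section{Likelihoods for DAG Models}

In this section we state the assumptions (Section~2.1), describe the tangent
spaces of the model (Section~2.2), and study the directions common to all of them
(Section~2.3).

Let $V=\{1,\ldots,n\}$. The variable $X_i$ takes values in a standard Borel space
$\Omega_i$ with a $\sigma$-finite measure, and densities refer to products of
these measures. For $A,B\subseteq V$ we write $AB$ for $A\cup B$, and $p_A$ for
the marginal density of $X_A$. Let $F_A$ be the space of measurable real
functions of $x_A$, two functions being identified when they agree almost
everywhere. Thus $F_\emptyset$ consists of the constants, and
$F_A\cap F_B=F_{A\cap B}$ by Fubini's theorem.

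\subsection{The Assumptions}

For every $i$ and every $A\subseteq V\setminus\{i\}$ we are given a {\em local
family} of conditional densities $p(x_i|x_A,\theta)$, $\theta\in\Theta_{i|A}$.
The model of a DAG consists of all products
$\prod_i p(x_i|x_{{\rm pa}(i)},\theta_i)$, with each $\theta_i$ ranging freely
over its own parameter set. Two requirements of Geiger and Heckerman are built
into this description. A local family depends on the graph only through the
parent set, which is likelihood modularity. The local parameters are variation
independent, as they must be if a positive prior density is to make them
independent.

\begin{assumption}[Complete model equivalence]\label{a:cme}
All complete DAG models represent the same set $\M$ of distributions.
\end{assumption}

\begin{assumption}[Regularity]\label{a:reg}
Each $\Theta_{i|A}$ is a connected open subset of a Euclidean space, possibly of
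dimension zero. The local densities are positive and, for every $x$, continuously
differentiable in $\theta$. In each complete model the parameters are
identifiable and the Fisher information is finite, continuous, and nonsingular.
The mappings between the parameters of two complete models are continuously
differentiable.
\end{assumption}

\begin{assumption}[Nesting]\label{a:nest}
$\M$ contains a {\em product}, that is, a distribution under which the variables
are mutually independent.
\end{assumption}

\begin{assumption}[Propagation]\label{a:prop}
For all distinct $i,j,k$, the model whose only arcs are $X_i\to X_j\to X_k$
contains a distribution under which $X_i$ and $X_k$ are dependent.
\end{assumption}

Assumption~\ref{a:cme} is that of Geiger and Heckerman.
Assumption~\ref{a:reg} adds to their regularity assumption the usual conditions
for a regular parametric model. Assumption~\ref{a:nest} is not on their list,
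although both of their examples satisfy it. By Lemma~\ref{l:glue} below, it says
that every DAG model is a submodel of the complete one.
Assumption~\ref{a:prop} is implicit in their model hypothesis, which asserts that
the true distribution has no independences other than those of the graph.
Assumptions~\ref{a:cme} through~\ref{a:nest} are in force throughout the paper.
Assumption~\ref{a:prop} is used only where it is mentioned.

Two examples show what the last two assumptions exclude. First, let $X_i$ given
$X_A$ be negative binomial with index $1+\sum_{j\in A}x_j$ and unknown success
probability. Every complete model is then the negative multinomial family of
index one, but no value of the parameters removes an arc, and
Assumption~\ref{a:nest} fails. Second, consider the densities
\begin{equation}\label{e:fgm}
2^{-n}(1+\theta x_1\cdots x_n),\qquad x\in(-1,1)^n,\quad|\theta|<1 .
\end{equation}
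All proper margins are uniform, so Assumptions~\ref{a:cme}
through~\ref{a:nest} hold. For $n\ge3$, Assumption~\ref{a:prop} fails.

Let $\M_A=\{p_A:p\in\M\}$. In a complete model that lists $A$ first, the density
has the form
\begin{equation}\label{e:split}
p(x_A|\alpha)\,p(x_{V\setminus A}|x_A,\beta),
\end{equation}
where $\alpha$ and $\beta$ vary independently. Hence $q_A\,p/p_A\in\M$ for all
$p,q\in\M$. We call this operation {\em replacing the $A$-margin} of $p$ by
$q_A$.

\begin{lemma}\label{l:glue}
If $p\in\M_A$ and $q\in\M_B$, then
$p(x_A)\,q(x_{B\setminus A}|x_{A\cap B})\in\M_{AB}$. In particular, $\M$ contains
every DAG model, and every product of members of $\M_1,\ldots,\M_n$.
\end{lemma}

\pf Start with a product in $\M$. Replace its $B$-margin by $q$, and then replace
the $A$-margin of the result by $p$. The remaining claims follow by adding one
node at a time. \qed

\subsection{Tangent Spaces}

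A {\em path} $p^t$ in $\M$ is the image of a continuously differentiable curve of
parameters. This notion does not depend on the complete model used, and any two
members of $\M$ are joined by a path. The {\em score function} of a path is
$\partial_t\log p^t$. Let $T(p)$ be the span of the constants and of the score
functions of all paths at $p$. It is a finite dimensional subspace of $L^2(p)$.

By Assumption~\ref{a:reg}, $t\mapsto\sqrt{p^t}$ is differentiable in $L^2$ (van
der Vaart, 1998, Lemma~7.6). If $f$ is the score function at $t=0$ and
$\E_{p^t}Z^2$ is bounded near $t=0$, it follows that
\begin{equation}\label{e:diff}
\partial_t\,\E_{p^t}Z\,\big|_{t=0}=\E_{p^0}[Zf].
\end{equation}
Indeed, the difference quotient is the inner product of
$(\sqrt{p^t}-\sqrt{p^0})/t$, which converges in norm, with
$Z(\sqrt{p^t}+\sqrt{p^0})$, which is bounded in norm and converges pointwise,
hence weakly.

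Equation~\ref{e:split} gives a decomposition
\[
T(p)=T_A(p)\oplus N_A(p).
\]
Here $T_A(p)$ is spanned by the constants and the derivatives of the log density
in $\alpha$, and depends only on $p_A$. The space $N_A(p)$ is spanned by the
derivatives in $\beta$, and depends only on $p/p_A$. Applying
Equation~\ref{e:diff} to bounded functions of $X_A$, we see that members of
$N_A(p)$ have mean zero given $X_A$. Consequently, $T_A(p)=T(p)\cap F_A$, and
$\E_p[\,\cdot\,|X_A]$ is the projection of $T(p)$ on $T_A(p)$ along $N_A(p)$. If
a path has score function $f$, its $A$-margin has score function $\E[f|X_A]$.

\begin{lemma}\label{l:two}
If $f\in F_A$, $g\in F_B$, and $f+g\in T(p)$, then $f\in T_A(p)+F_{A\cap B}$.
\end{lemma}

\pf Let $a+b$, with $a\in T_A(p)$ and $b\in T_B(p)$, be the orthogonal projection
of $f+g$ on $T_A(p)+T_B(p)$. Put $f_0=f-a$ and $g_0=g-b$. Then $f_0+g_0$ lies in
$T(p)$ and is orthogonal to $T_A(p)$ and to $T_B(p)$. It therefore has mean zero
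given $X_A$, and also given $X_B$. Hence
\[
\E_p\big[(f_0+g_0)(\arctan f_0+\arctan g_0)\big]=0 .
\]
The integrand is positive wherever $f_0+g_0\ne0$. Thus $f_0=-g_0$, and this
function lies in $F_{A\cap B}$. \qed

The bounded monotone function is a classical device, familiar from the proof that
$\E[X|Y]=Y$ and $\E[Y|X]=X$ imply $X=Y$. It spares us from assuming that $f$ and
$g$ are integrable. This matters because we shall apply the lemma under one
distribution to functions that come from another.

\subsection{An Exponential Family Within the Model}

Define
\[
L=\bigcap_{q\in\M}T(q),\qquad L^A=\bigcap_{q\in\M}\big(T(q)+F_A\big).
\]
The space $L$ is finite dimensional. Both spaces are closed under convergence in
probability, because the sum of a closed subspace and a finite dimensional
subspace of a topological vector space is closed (Rudin, 1991, Theorem~1.42). We
use this in the following way. Suppose that $f_t(x)$ is continuously
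differentiable in $t$ for each $x$, and that $\partial_tf_t$ lies in a given
closed subspace for all $t\in[0,1]$. Then $f_1-f_0$, being a pointwise limit of
Riemann sums, lies in that subspace too.

The {\em tilt} of $p$ by a function $\ell$ is the density $pe^\ell/\E_pe^\ell$.

\begin{theorem}\label{thm:L}
Given Assumptions~\ref{a:cme} through~\ref{a:nest}, the following hold for every
$p\in\M$.
\begin{enumerate}
\item[(a)] If $f\in T_A(p)$, then $\E_p[f|X_B]\in L^{A\cap B}$.
\item[(b)] If $A$ and $B$ are disjoint, then $L^A\cap L^B=L$.
\item[(c)] If $A,B,C$ are disjoint, and $X_A$ and $X_C$ are independent given
$X_B$ under $p$, then $\log\big(p_{AC}/(p_Ap_C)\big)\in L$.
\item[(d)] For every $\ell$ in some neighborhood of zero in $L$, the tilt of $p$
by $\ell$ exists and belongs to $\M$.
\item[(e)] For $\ell_1,\ldots,\ell_m\in L$, $m\ge1$, the joint conditional
cumulant of $\ell_1,\ldots,\ell_m$ given $X_A$ under $p$ belongs to $L$.
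\end{enumerate}
\end{theorem}

\pf (a) Let $g=\E_p[f|X_B]$, so that $g-f\in N_B(p)$. Given $q\in\M$, obtain $r$
by replacing the $B$-margin of $p$ by $q_B$. Then $N_B(r)=N_B(p)$, and so
$g-f\in T(r)$. By Lemma~\ref{l:two}, $g\in T_B(r)+F_{A\cap B}$. Finally,
$T_B(r)=T_B(q)\subseteq T(q)$.

(b) Suppose that $f=s+a=s'+b$, with $s,s'\in T(q)$, $a\in F_A$, and $b\in F_B$.
Then $a-b\in T(q)$. Lemma~\ref{l:two} gives $a\in T(q)$, and so $f\in T(q)$.

(c) By Lemma~\ref{l:glue}, $p_Ap_B\in\M_{AB}$. Take a path $p^t$ along which the
$AB$-margin moves from $p_Ap_B$ to $p_{AB}$, while the conditional distribution
given $X_{AB}$ remains that of $p$. Its score functions lie in $T_{AB}(p^t)$. By
(a), $\partial_t\log p^t_{AC}\in L^A$. Conditional independence gives
$p^0_{AC}=p_Ap_C$. On integrating, we find that the function in (c) lies in
$L^A$. By symmetry it lies in $L^C$, and (b) applies.

(d) Fix a complete model, and let $s_\theta$ be the gradient in $\theta$ of its
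log density. Each $\ell\in L$ has a unique representation
$\ell=a_0(\theta)+a(\theta)\cdot s_\theta$, with coefficients linear in $\ell$.
The coefficients are continuous in $\theta$. For if they were unbounded along a
sequence $\theta_j\to\theta$, normalizing and passing to a pointwise limit would
give a linear relation among $1$ and the coordinates of $s_\theta$. They are
therefore bounded, and uniqueness identifies each limit point. By Peano's
theorem, for all small $\ell$ the equation $\dot\theta=a(\theta)$ has a solution
on $[0,1]$ that starts at the parameter of $p$. Along this path,
$\partial_t(\log p^t-t\ell)\in F_\emptyset$. Hence $p^1$ is the tilt of $p$ by
$\ell$.

(e) Let $m=1$. Given $q\in\M$, obtain $r$ by replacing the $A$-margin of $p$ by
$q_A$. Since $\ell_1\in T(r)$,
\[
\E_p[\ell_1|X_A]=\E_r[\ell_1|X_A]\in T_A(r)=T_A(q).
\]
Thus $\E_p[\ell_1|X_A]\in L$. For $m>1$, apply this to the tilt of $p$ by
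$\sum_{j\ge2}t_j\ell_j$, and differentiate once in each $t_j$ at zero. By (d),
the conditional moment generating function is finite near zero for almost every
$x_A$. So the derivative exists pointwise and equals the cumulant. It lies in $L$
because $L$ is closed. \qed

Part (c) is where a third variable enters. The dependence between the two ends of
any chain lies in one linear space, which does not vary with the parameters.

\section{Characterization of the Gaussian Family}

We first extract from a chain three random vectors whose pairwise inner products
lie in $L$ (Lemma~\ref{l:three}). We then show that these vectors either have
finite support or have normal components (Lemma~\ref{l:dich}). Both steps hold
for arbitrary state spaces.

Fix a product $\pi\in\M$. For $i\ne j$, let $H_{ij}$ be the space of functions
$h(x_i,x_j)$ in $L$ that, under $\pi$, have mean zero given $X_i$ and mean zero
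given $X_j$. We identify $h$ with the Hilbert-Schmidt operator from $L^2(\pi_j)$
to $L^2(\pi_i)$ that has kernel $h$. For distinct $i,j,k$,
\begin{equation}\label{e:prod}
H_{ij}^*=H_{ji},\qquad H_{ij}H_{jk}\subseteq H_{ik}.
\end{equation}
The inclusion follows from Theorem~\ref{thm:L}(e), because the kernel of a
product is the conditional covariance of the two kernels given $(X_i,X_k)$.

Call a function $u_i:\Omega_i\to\R^d$ {\em standardized} if $U_i=u_i(X_i)$ has
mean zero and identity covariance matrix under $\pi$.

\begin{lemma}\label{l:three}
Suppose that under some $p\in\M$ the variables $X_1$ and $X_3$ are dependent, but
are independent given $X_2$. Let $\pi=\prod_ip_i$. Then for some $d\ge1$ there
are standardized functions $u_1,u_2,u_3$ with values in $\R^d$ such that
$u_1\cdot u_2$, $u_2\cdot u_3$, and $u_1\cdot u_3$ belong to $L$.
\end{lemma}

\pf By Theorem~\ref{thm:L}, $\rho=\log\big(p_{13}/(p_1p_3)\big)$ lies in $L$, and
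\[
h=\rho-\E_\pi[\rho|X_1]-\E_\pi[\rho|X_3]+\E_\pi\rho
\]
lies in $H_{13}$. Moreover, $\E_ph=\E_p\rho-\E_\pi\rho>0$, this being the sum of
the two Kullback-Leibler divergences between $p_{13}$ and $p_1p_3$.

Let $P:L^2(\pi_1)\to L^2(\pi_2)$ be conditional expectation under $p$, and let
$g=Ph$. The kernel of $g$ is the conditional expectation of $h$ given $(X_2,X_3)$
under $p_{12}\prod_{i>2}p_i\in\M$, and so $g\in H_{23}$. Conditional independence
gives $\E_pg=\E_ph$, whence $g\ne0$. Since $Phg^*=gg^*\ne0$, the operator
$a=hg^*\in H_{12}$ is not zero.

By Equation~\ref{e:prod}, $b\in H_{12}$ implies
$ba^*a=\big(b(a^*h)\big)g^*\in H_{12}$. Thus all the operators $a(a^*a)^m$ lie in
the finite dimensional space $H_{12}$. It follows that $a$ has finitely many
distinct singular values and, being compact, has finite rank. The partial
isometry $e$ in the polar decomposition of $a$ is $a$ times a polynomial in
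$a^*a$. Hence $e\in H_{12}$.

Now let $c=h^*e\in H_{32}$. The range of $e$ lies in the range of $h$, on which
$h^*$ is one-to-one. So $c$ and $e$ have the same null space. Again,
$b\in H_{12}$ implies $bc^*c=(bc^*)c\in H_{12}$, and therefore
$c(c^*c)^m=h^*\big(e(c^*c)^m\big)\in H_{32}$. Hence the partial isometry $e'$ in
the polar decomposition of $c$ lies in $H_{32}$.

Let the coordinates of $u_2$ be an orthonormal basis of the common initial space
of $e$ and $e'$. Put $u_1=eu_2$ and $u_3=e'u_2$. These functions are
standardized, and the three inner products are the kernels of $e$, $e'$, and
$e(e')^*$. \qed

We call $X_i$ {\em discrete} if $\Omega_i$ is countable. We call it {\em
continuous} if $\Omega_i$ is a connected metric space, every nonempty open set
has positive measure, and each local density of $X_i$ is continuous in $x_i$. We
call it {\em smooth} if $\Omega_i$ is an open interval with Lebesgue measure and
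these densities are continuously differentiable in $x_i$.

\begin{lemma}\label{l:version}
Let $u_i$ and $u_j$ be standardized, $i\ne j$, and let $u_i\cdot u_j\in L$. Then
the moment generating function of $U_i$ is finite near zero. If $X_i$ is
continuous, then $u_i$ has a continuous version, and each coordinate of $U_i$ has
infinite support. If $X_i$ is smooth, this version is continuously
differentiable.
\end{lemma}

\pf By Theorem~\ref{thm:L}(d), for small $\epsilon>0$ we have
$\E_\pi e^{\epsilon|U_i\cdot U_j|}<\infty$, and there is $q\in\M$ such that
\[
\epsilon\,u_i(x_i)\cdot u_j(x_j)
=\log\frac{q(x_i|x_j)\,q_j(x_j)}{\pi_i(x_i)\,\pi_j(x_j)}+\mbox{constant}.
\]
By Fubini's theorem, the integrability and the identity hold in $x_i$ for almost
every fixed $x_j$. Choose $d$ such values $x_j$ for which the vectors $u_j(x_j)$
form a basis. This gives the exponential moments and the versions. A nonconstant
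continuous function on a connected space takes a whole interval of values, and
these lie in its support because open sets have positive probability. \qed

We need three further facts. The first is that a polynomial $Q$ in independent
normal variables has degree at most two if $\E e^{\epsilon|Q|}<\infty$ for some
$\epsilon>0$. Indeed, a polynomial of degree $m$ grows like $|x|^m$ on an open
cone. The second is a classical theorem.

\begin{theorem}[Marcinkiewicz, 1939]\label{thm:marc}
A random variable whose moment generating function is finite near zero, and which
has only finitely many nonzero cumulants, is normal or constant.
\end{theorem}

The third concerns a set $S\subseteq\R^d$. Call a nonzero $\xi\in\mathbb{C}^d$ a
{\em direction at infinity} of $S$ if, for every nonzero polynomial that vanishes
on $S$, the homogeneous part of highest degree vanishes at $\xi$. An unbounded
set has a real direction at infinity, namely any limit point of $y/|y|$ as
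$y\to\infty$ in $S$. Every infinite set has a complex one. Otherwise, by the
Nullstellensatz, the highest parts would generate an ideal that contains all
monomials of some degree. Every polynomial would then agree on $S$ with one of
bounded degree, which is possible only if $S$ is finite.

\begin{lemma}\label{l:dich}
Let $u_1,u_2,u_3$ be as in Lemma~\ref{l:three}, and suppose that one of
$U_1,U_2,U_3$ has infinite support. Then for each $i=1,2,3$ there is a linear
function $G_i$ of $U_i$ such that, under $\pi$, $G_i$ is standard normal and
$\E[U_i|G_i]$ is a polynomial in $G_i$.
\end{lemma}

\pf Let $S_i$ be the support of $U_i$. Let $K_m$ be the $m$-th cumulant of $U_2$,
regarded as a symmetric multilinear form, and write $y^a$ for $a$ repetitions of
the argument $y$. The conditional cumulant, given $(X_1,X_3)$, of $a$ copies of
$u_1\cdot u_2$ and $b$ copies of $u_2\cdot u_3$ is $K_{a+b}(u_1^a,u_3^b)$. All
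these functions lie in $L$. So there is an $N$ such that those with $a\le N$ span
the others.

The resulting identities are polynomial, and so they hold throughout
$S_1\times S_3$. Thus for $a>N$ and $z\in S_3$, the form
$y\mapsto K_{a+b}(y^a,z^b)$ agrees on $S_1$ with a polynomial of lower degree.
Every direction at infinity $\xi$ of $S_1$ therefore satisfies
\begin{equation}\label{e:vanish}
K_{a+b}(\xi^a,z^b)=0\qquad(a>N,\ b\ge0,\ z\in S_3).
\end{equation}

We claim that if $S_1$ is infinite, then $S_2$ is unbounded. Suppose not. Choose
a complex direction at infinity $\xi$ of $S_1$, a point $z\in S_3$, and a bound
$R$ on $|\xi\cdot U_2|$. The function $\Phi(\zeta)=\E e^{\zeta\cdot U_2}$ is
entire, and
\begin{equation}\label{e:growth}
|\Phi(s\xi+tz)|\le C(t)\,e^{R|s|}\qquad(s,t\in\mathbb{C}).
\end{equation}
Fix a small $t$. By Equation~\ref{e:vanish}, $\Phi(s\xi+tz)$ is the exponential
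of a polynomial in $s$, first for small $s$ and then for all $s$. By
Equation~\ref{e:growth}, this polynomial has degree at most one. Hence
\[
\Phi(s\xi+tz)=\Phi(tz)\,e^{s\,m(t)},\qquad
m(t)=\frac{\xi\cdot\nabla\Phi(tz)}{\Phi(tz)} .
\]
By analytic continuation, this holds for all $t$ outside the discrete set of
zeros of $\Phi(tz)$. Equation~\ref{e:growth} now gives $|m(t)|\le R$ for all such
$t$, and so $m$ is constant by Liouville's theorem. But its derivative at zero is
$K_2(\xi,z)=\xi\cdot z$. Since $S_3$ spans $\R^d$, we obtain $\xi=0$, a
contradiction.

The three indices play symmetric roles, so the claim shows that all three
supports are unbounded. We may therefore take $\xi$ in Equation~\ref{e:vanish} to
be a real unit vector. The case $b=0$ and Theorem~\ref{thm:marc} show that
$G_2=\xi\cdot U_2$ is standard normal. The case $b=1$ shows that
$\E[U_2\,e^{sG_2-s^2/2}]$ is a polynomial in $s$. Since $e^{sG_2-s^2/2}$
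generates the Hermite polynomials, $\E[U_2|G_2]$ has a finite Hermite expansion.
The same argument applies to $U_1$ and $U_3$. \qed

We are now in a position to characterize the Gaussian family.

\begin{theorem}\label{thm:gauss}
Let $X_1,\ldots,X_n$, $n\ge3$, be smooth variables whose local families satisfy
Assumptions~\ref{a:cme} through~\ref{a:prop}. Then there are diffeomorphisms
$t_i:\Omega_i\to\R$ such that, as $p$ ranges over $\M$, the distribution of
$(t_1(X_1),\ldots,t_n(X_n))$ ranges exactly over one of two sets: all nonsingular
normal distributions, or all nonsingular normal distributions with mean zero.
\end{theorem}

Conversely, both families satisfy the four assumptions with their usual
regression parameters. Equation~\ref{e:fgm} shows that neither $n\ge3$ nor
Assumption~\ref{a:prop} can be omitted.

\medskip
\pf {\em Step 1: the coordinates.} Fix $i\ne j$ and a third index. By
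Assumption~\ref{a:prop} and Lemmas~\ref{l:three}, \ref{l:version},
and~\ref{l:dich}, we obtain a product $\pi\in\M$, vectors $U_i$ and $U_j$, and
standard normal variables $G_i=t_i(X_i)$ and $G_j=t_j(X_j)$, where $t_i$ and
$t_j$ are continuously differentiable.

The derivative of $t_i$ cannot vanish at a point $x$. If it did, then, since
$\pi_i$ is positive and continuous, we would have
$\Pr(|G_i-t_i(x)|\le\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$, whereas the
normal density is bounded. So $t_i$ is a diffeomorphism onto an interval, and
this interval must be $\R$.

It follows that $U_i=\E[U_i|G_i]$ is a polynomial in $G_i$, and likewise for $j$.
The polynomial $U_i\cdot U_j$ has an exponential moment, so its degree is at most
two. It is nonzero and has mean zero given either variable, so it is a nonzero
multiple of $G_iG_j$. Thus $t_it_j\in L$.

\smallskip
{\em Step 2: one dimensional margins.} Take any product in $\M$, and let
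$\kappa_m$ be the cumulants of $t_i(X_i)$ under it. The moment generating
function of $t_i(X_i)$ is finite near zero by Theorem~\ref{thm:L}(d). The
conditional cumulants of $t_it_j$ given $X_j$ are $\kappa_mt_j^m$, and they lie
in $L$. The powers of $t_j$ are linearly independent, so only finitely many
$\kappa_m$ are nonzero. Hence $t_i(X_i)$ is normal under every member of $\M_i$.

A monotone map that takes one normal distribution to another is affine. So, up to
an affine map, $t_i$ does not depend on the other indices chosen in Step~1. Fix a
product $\pi\in\M$, rescale each $t_i(X_i)$ to be standard normal under $\pi$,
and from now on call it $X_i$. For $i\ne j$, the space $L$ contains a product of
nonconstant affine functions of $x_i$ and $x_j$. Subtracting conditional means
under $\pi$ gives $x_ix_j\in L$, and taking a conditional variance gives
$x_i^2\in L$. By Theorem~\ref{thm:L}(d), $\M$ contains all normal distributions
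with mean zero that are close to $\pi$.

\smallskip
{\em Step 3: joint normality.} Fix $k$, and let $A=V\setminus\{k\}$. By Step~2
and replacement of the $A$-margin, for all sufficiently small vectors $b$,
\begin{equation}\label{e:probe}
p_A(x_A)\,N(x_k|\,b\cdot x_A,1)\in\M\qquad\mbox{for every }p\in\M,
\end{equation}
where $N(\,\cdot\,|\mu,1)$ is the normal density with mean $\mu$ and variance
one. Under this distribution $X_k$ is normal. Dividing characteristic functions,
we see that $b\cdot X_A$ is normal under $p$. Hence every member of $\M_A$ is
normal. By Theorem~\ref{thm:L}(d), every member of $L\cap F_A$ is then a
polynomial of degree at most two.

Now let $\kappa_m(x_A)$ be the conditional cumulants of $X_k$ given $X_A$ under
$p\in\M$, and choose distinct $i,j\in A$. Since $x_ix_k$ and $x_jx_k$ lie in $L$,
the conditional moment generating function is finite near zero, and both
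$Q_i=x_i^m\kappa_m$ and $Q_j=x_j^m\kappa_m$ are polynomials of degree at most
two. From $x_j^mQ_i=x_i^mQ_j$ we see that $x_i^m$ divides $Q_i$. So $\kappa_1$ is
affine, $\kappa_2$ is constant, and $\kappa_m=0$ for $m\ge3$. Thus $p$ is normal.

\smallskip
{\em Step 4: the means.} If every member of $\M$ has mean zero, let $\Nor$ be the
set of nonsingular normal distributions with mean zero. Otherwise let $\Nor$ be
the set of all nonsingular normal distributions. In the second case, some product
in $\M$ has $\E X_i\ne0$ for some $i$. The conditional mean of $x_ix_j$ given
$X_j$ then shows that $x_j\in L$ for all $j\ne i$. A small tilt of $\pi$ by such
an $x_j$ has $\E X_j\ne0$, and so $x_i\in L$ as well. In both cases $L$ contains
all the natural statistics of $\Nor$. Hence $\M$ is an open subset of $\Nor$.

\smallskip
{\em Step 5: every member of $\Nor$ occurs.} Let $B$ be a pair of indices, and
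let $k\notin B$. The set $\M_B$ is open in the connected set $\Nor_B$, and we
show that it is also closed. Let $p^*\in\Nor_B$ be a limit point of $\M_B$, and
let $\mathcal{K}$ be a compact neighborhood of $p^*$.

Choose three pairwise nonparallel vectors $b\in\R^B$, padded with zeros. Take
them so small that, whenever $p_B\in\mathcal{K}$, the $k$-margin of the
distribution in Equation~\ref{e:probe} lies in a fixed compact subset of $\M_k$.
We may replace that margin by its tilt by $\beta x_k-\gamma x_k^2/2$, for all
$\beta$ and $\gamma$ in a neighborhood of zero that does not depend on $p$. (In
the case of mean zero, we take $\beta=0$.) Integrating over $x_k$, we find that
this tilts $p_B$ by
\[
\frac{\beta\,(b\cdot x_B)-\gamma\,(b\cdot x_B)^2/2}{1+\gamma}.
\]
For the three vectors $b$, these functions span the natural statistics of
$\Nor_B$. So three such steps lead from any member of $\M_B$ sufficiently close
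to $p^*$ to $p^*$ itself, without leaving $\mathcal{K}$. Hence $\M_B=\Nor_B$.

It follows that $\M$ is closed under every tilt by a function of two coordinates
whose result lies in $\Nor$, since such a tilt is the replacement of a margin. A
limit point of $\M$ in $\Nor$ is reached from a nearby member of $\M$ by finitely
many small tilts of this kind. So $\M$ is closed as well as open in $\Nor$, and
$\M=\Nor$. \qed

Geiger and Heckerman (1999, Theorems~6 and~9) proved the following for a normal
likelihood with $n\ge3$. Suppose that a prior density makes the parameters of
each marginal distribution independent of those of the complementary conditional
distribution. Then it is a normal-Wishart density for the mean and the precision
matrix or, when the mean is known, a Wishart density for the precision matrix. We
can now drop the hypothesis that the likelihood is normal.

\begin{corollary}\label{c:bge}
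Under the hypotheses of Theorem~\ref{thm:gauss}, let a prior on $\M$ have a
positive density and make the local parameters of every complete DAG model
mutually independent. Then, in the coordinates $t_i(X_i)$, the likelihood is
normal and the prior is normal-Wishart, or Wishart if the mean is zero.
\end{corollary}

\pf By Theorem~\ref{thm:gauss} and Assumption~\ref{a:reg}, the map from the
parameters of a complete model to the natural parameters of $\Nor$ is a
continuously differentiable bijection with one-to-one derivative. It is therefore
a diffeomorphism, and the prior has a positive density in the usual parameters.
The required independence is that of $\alpha$ and $\beta$ in
Equation~\ref{e:split}. \qed

If the priors of the incomplete models are obtained by global independence and
prior modularity, the marginal likelihood of every DAG is thus the BGe score of
the transformed data (or its version for a known mean), times a Jacobian that
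does not depend on the graph.

\section{Discrete versus Continuous Variables}

Conditional Gaussian models (Lauritzen and Wermuth, 1989) combine discrete and
continuous variables, and in their usual directed form a continuous variable may
not be a parent of a discrete one. The lemmas of Section~3 show that no other
choice of regular families restores the symmetry between orderings.

\begin{corollary}\label{c:mixed}
Let $n\ge3$. If one variable is continuous and another is discrete, then no local
families satisfy Assumptions~\ref{a:cme} through~\ref{a:prop}.
\end{corollary}

\pf Apply Lemma~\ref{l:three} to a chain that contains both variables. By
Lemmas~\ref{l:version} and~\ref{l:dich}, some function of the discrete variable
is standard normal, which is impossible. \qed

We now describe the dependence that is possible on arbitrary state spaces. In
practice, local families are not designed for one fixed set of variables. They
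are given by a rule that looks only at the types of a node and of its parents,
such as binary, count, real, angle, or vector. The next assumption expresses
this, and it takes the place of Assumption~\ref{a:prop}.

\begin{assumption}[Types]\label{a:type}
Each variable has a type, and there are infinitely many variables of each type.
Variables of the same type have the same state space and measure. A local family
is given for every variable and every finite parent set. Every permutation of the
variables that preserves types carries each local family onto the corresponding
one, by a continuously differentiable change of parameters.
\end{assumption}

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{a:type} holds, and that Assumptions~\ref{a:cme}
through~\ref{a:nest} hold for every finite set of variables. Then there are
statistics $G_i=g_i(X_i)$, with values in a Euclidean space (possibly of
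dimension zero), and $Y_i=y_i(X_i)$, with finitely many values, that have the
following properties. The functions $g_i$ and $y_i$ depend only on the type of
$X_i$. For every finite $V$ and every $p\in\M_V$, the vectors $G_V$ and $Y_V$ are
independent, $G_V$ has a nonsingular normal density $\gamma$, $Y_V$ has a
positive probability table $\delta$, and
\begin{equation}\label{e:main}
\frac{p(x_V)}{\prod_ip_i(x_i)}
=\frac{\gamma\big(g_V(x_V)\big)}{\prod_i\gamma_i\big(g_i(x_i)\big)}\cdot
\frac{\delta\big(y_V(x_V)\big)}{\prod_i\delta_i\big(y_i(x_i)\big)} .
\end{equation}
If $X_i$ is discrete, then $G_i$ is constant. If $X_i$ is continuous, then $Y_i$
is constant and $g_i$ is continuous.
\end{theorem}

In words, every distribution in the model is obtained by drawing a normal vector
$G_V$, independently drawing a cell $Y_V$ of a finite table, and then drawing
each $X_i$ separately given $(G_i,Y_i)$. The discrete variables are therefore
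always independent of the continuous ones. A count can interact with other
variables only through a fixed grouping into finitely many classes. A continuous
variable on a compact space, such as an angle, is independent of all the others.

For $A\subseteq V$, the space $L\cap F_A$ is the intersection of the tangent
spaces of $\M_A$, and so it does not depend on $V$. We may thus write $L$ without
naming $V$, and bring in fresh variables as needed. By Assumption~\ref{a:type},
$L$ is invariant under permutations that preserve types. The proof of the theorem
rests on two lemmas. The first extends Theorem~\ref{thm:L}(c) from chains to all
distributions.

\begin{lemma}\label{l:all}
Under the hypotheses of Theorem~\ref{thm:general},
$\log\big(p/\prod_ip_i\big)\in L$ for every finite $V$ and every $p\in\M_V$.
\end{lemma}

\pf It suffices to show that $\rho=\log\big(p_{AB}/(p_Ap_B)\big)$ lies in $L$ for
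disjoint $A$ and $B$. We work in a set of variables that also contains fresh
copies $A'$ and $B'$ of $A$ and $B$. We claim that
\begin{equation}\label{e:span}
T_{AB}(p)=\big(T_{AB}(p)\cap L^A\big)+T_B(p).
\end{equation}
Let $f\in T_{AB}(p)$ be orthogonal to the right side. Then $\E_p[f|X_B]=0$, so
$f$ is the score function at $t=0$ of a path $p^t$ in $\M_{AB}$ with $p^0=p_{AB}$
and with constant $B$-margin. By Lemma~\ref{l:glue}, the density
\[
r^t=p(x_A,x_B)\,p^t(x_{A'}|x_B)
\]
lies in $\M_{ABA'}$. Let $h=\E_{r^t}[f|X_{AA'}]\in T_{AA'}(r^t)$. By
Theorem~\ref{thm:L}(a), $\E_{r^t}[h|X_{AB}]$ lies in $T_{AB}(p)\cap L^A$, and so
it is orthogonal to $f$. Hence $\E_{r^t}h^2=\E_{r^t}[fh]=0$.

Take a bounded $\phi\in F_A$, and let $\psi=\E_p[f\phi|X_B]$. Since $h=0$, for
every $t$ we have
\[
0=\E_{r^t}\big[f\,\phi(X_A)\,\phi(X_{A'})\big]
=\E_{p^t}\big[\psi(X_B)\,\phi(X_A)\big].
\]
The $B$-margin is constant, so Equation~\ref{e:diff} applies. It gives
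$0=\E_p[\psi\phi f]=\E_p\psi^2$. As $\phi$ is arbitrary, $f=0$. This proves
Equation~\ref{e:span}.

Now let $f$ be any member of $T_{AB}(p)$. By Equation~\ref{e:span} and its mirror
image, there are $a\in T_A(p)$ and $b\in T_B(p)$ with $f-b\in L^A$ and
$f-a\in L^B$. Then $\ell=f-a-b$ lies in $L^A\cap L^B=L$, and
\[
f-\E_p[f|X_A]-\E_p[f|X_B]=\ell-\E_p[\ell+b\,|X_A]-\E_p[\ell+a\,|X_B].
\]
The right side lies in $L$ by Theorem~\ref{thm:L}(a) and (e). The left side is
the derivative of $\rho$ along a path with score function $f$. This holds at
every $p$, and we integrate along a path that starts at a product, where
$\rho=0$. \qed

\begin{lemma}\label{l:form}
Under the hypotheses of Theorem~\ref{thm:general}, there are functions $g_i$ and
$y_i$, determined by type, such that under every member of $\M_i$ the vector
$G_i$ is nonsingular normal, $Y_i$ has finite support, and the two are
independent. Every $\ell\in L$ has the form
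\begin{equation}\label{e:form}
\ell=\sum_{i<j}g_i^{\top}B_{ij}\,g_j+\phi(y_V)+\sum_i\alpha_i(x_i),
\qquad\alpha_i\in L,
\end{equation}
for some matrices $B_{ij}$ and some function $\phi$. If $X_i$ is continuous, then
$y_i$ is constant and $g_i$ is continuous.
\end{lemma}

\pf Choose, for each type, one distribution from its local family with no
parents, and let $\pi$ be the resulting product.

\smallskip
{\em Step 1: interactions are multilinear.} For distinct $i,i'$ of a given type,
$H_{ii'}$ is one and the same space $H$ of kernels. By Equation~\ref{e:prod}, $H$
is a finite dimensional algebra of compact operators that is closed under
adjoints. If $a_1,\ldots,a_r$ is a basis, then $\sum_sa_sa_s^*$ satisfies a
polynomial equation, and so it has finite rank. The orthogonal projection on its
range lies in $H$, and this range contains the range of every member of $H$. Let
the coordinates of $u_i$ be an orthonormal basis of this range, the same basis
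for all variables of the type. Then $u_i$ is standardized and
$u_i\cdot u_{i'}\in L$.

Let $\ell=\sum_S\ell_S$ be the Hoeffding (1948) decomposition of $\ell\in L$
under $\pi$. Here $\ell_S\in F_S$ integrates to zero in each of its arguments.
Each $\ell_S$ is a linear combination of conditional means of $\ell$, and so lies
in $L$. For $|S|\ge2$ and $i\in S$, regard $\ell_S$ as an operator $h$ from
$L^2(\pi_{S\setminus i})$ to $L^2(\pi_i)$. Form a copy of $\ell_S$ with a fresh
variable $i'$ in place of $i$. The conditional covariance of the two given
$(X_i,X_{i'})$ is the kernel of $hh^*$. Thus $hh^*\in H$, and the range of $h$
lies in the span of $u_i$. Since this holds for every $i\in S$, the function
$\ell_S$ is a multilinear form in the vectors $u_i$, $i\in S$.

\smallskip
{\em Step 2: an identity for cumulants.} Fix such an $\ell_S$ and distinct
$i,j\in S$. Write $\ell_S=u_i\cdot b$, where $b$ is multilinear in the other
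vectors. Let $K_m$ denote the cumulants of $U_i$, and let $i_1,\ldots,i_m$,
$m\ge1$, be fresh variables of the type of $i$. Given all variables but $X_i$,
the conditional cumulant of
$\ell_S,\ell_S,u_i\cdot u_{i_1},\ldots,u_i\cdot u_{i_m}$ is
\[
K_{m+2}(b,b,u_{i_1},\ldots,u_{i_m})\in L .
\]
This polynomial is homogeneous of degree two in $u_j$. On the other hand, each of
its nonzero Hoeffding components involves $i_1$, so by Step~1 those that involve
$j$ are linear in $u_j$. On the product of the supports it therefore agrees with
a polynomial of degree at most one in $u_j$.

Let $\eta$ be the value of $b$ when $u_j$ is replaced by a direction at infinity
of the support of $U_j$, and the other arguments by points of their supports.
Since the support of $U_i$ spans its space, we conclude that
\begin{equation}\label{e:flat}
K_m(\eta,\eta,\,\cdot\,,\ldots,\,\cdot\,)=0\qquad\mbox{for all }m\ge3 .
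\end{equation}
The choice $\ell_S=u_i\cdot u_{i'}$ shows that Equation~\ref{e:flat} holds, in
particular, whenever $\eta$ is a direction at infinity of the support of $U_i$.

\smallskip
{\em Step 3: the normal and finite parts.} Let $\eta$ be a real unit vector that
satisfies Equation~\ref{e:flat}, and let $\kappa$ be the cumulant generating
function of $U_i$. For small $s$ and small $\zeta$ orthogonal to $\eta$,
\[
\kappa(s\eta+\zeta)=s^2/2+s\,\mu(\zeta)+\kappa(\zeta),\qquad
\mu(\zeta)=\eta\cdot\nabla\kappa(\zeta).
\]
Thus $\eta\cdot U_i$ is normal after tilting by $\zeta\cdot u_i$, and so the
identity holds for all real $s$. Its left side is convex in $\zeta$ for every
$s$, which forces $\mu$ to be affine. Since $u_i$ is standardized, $\mu=0$. Hence
$\eta\cdot U_i$ is standard normal and is independent of the component of $U_i$
orthogonal to $\eta$.

Rotate the basis so that $u_i=(g_i,y_i)$, where $G_i$ is standard normal,
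independent of $Y_i$, and of the largest possible dimension. If $\xi$ is a
direction at infinity of the support of $Y_i$, then $(0,\xi)$ is one for $U_i$.
By maximality $\xi$ cannot be real, and so $Y_i$ is bounded.

Suppose that the support of $Y_i$ is infinite. Then it has a complex direction at
infinity $\xi$, and after multiplying by a scalar we may assume that
$\xi+\bar\xi\ne0$. Equation~\ref{e:flat} holds for $(0,\xi)$ and for
$(0,\bar\xi)$. Expand a cumulant of $(\xi+\bar\xi)\cdot Y_i$ of order at least
three. Each term contains $\xi$ twice or $\bar\xi$ twice, and so vanishes. This
bounded variable is therefore normal with positive variance, a contradiction.
Hence $Y_i$ has finite support. The assertion about continuous variables now
follows from Lemma~\ref{l:version}.

\smallskip
{\em Step 4: the two parts do not interact.} Return to Step~2, and take as the
direction at infinity a coordinate vector of $g_j$. Then $\eta=(\eta_g,\eta_y)$
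is real, and the cumulants of $\eta\cdot U_i$ of order at least three vanish. So
do those of the bounded variable $\eta_y\cdot Y_i$, and hence $\eta_y=0$. As the
supports span their spaces, no monomial of $\ell_S$ contains both a coordinate of
$y_i$ and a coordinate of $g_j$.

This is true of all distinct $i,j\in S$. So $\ell_S$ is a form in the $g_i$ plus
a form in the $y_i$. The second form is bounded. The first therefore has an
exponential moment, and vanishes unless $|S|=2$. This proves
Equation~\ref{e:form}.

\smallskip
{\em Step 5: the statistics do not depend on $\pi$.} Let another choice
$\tilde\pi$ lead to $\tilde u_i=(\tilde g_i,\tilde y_i)$. Under $\tilde\pi$, the
Hoeffding component of $u_i\cdot u_{i'}$ on $\{i,i'\}$ is
\begin{equation}\label{e:recenter}
(u_i-\E_{\tilde\pi}U_i)\cdot(u_{i'}-\E_{\tilde\pi}U_{i'}).
\end{equation}
By Step~1, $u_i$ is an affine function of $\tilde u_i$, and by symmetry the
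converse holds. Comparing bounded functions, we see that $y_i$ and $\tilde y_i$
are affine functions of each other. Hence
$g_i=P\tilde g_i+Q\tilde y_i+\mbox{constant}$, for matrices $P$ and $Q$ with $P$
invertible. The function in Equation~\ref{e:recenter} contains the mixed term
$\tilde g_i^{\top}P^{\top}Q\,\tilde y_{i'}$, which vanishes by Step~4. So $Q=0$.
Thus, under $\tilde\pi$ too, $G_i$ is nonsingular normal and independent of
$Y_i$. \qed

\noindent{\bf Proof of Theorem~\ref{thm:general}:}
Let $p\in\M_V$. By the two lemmas, $\log\big(p/\prod_ip_i\big)$ has the form of
Equation~\ref{e:form}. Let $\gamma_i$ and $\delta_i$ be the distributions of
$G_i$ and $Y_i$ under $p_i$. We construct a distribution of the required form
with the same margins and the same interactions as $p$, by the standard entropy
argument (Dempster, 1972; Csisz\'ar, 1975).

Among positive definite block matrices $\Sigma$ whose diagonal blocks are the
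covariance matrices of the $\gamma_i$, maximize
$\frac12\log\det\Sigma+\sum_{i<j}{\rm tr}(B_{ij}^{\top}\Sigma_{ij})$. The set is
bounded and the function tends to $-\infty$ at its boundary. So a maximum exists,
and there $(\Sigma^{-1})_{ij}=-B_{ij}$. Let $\gamma$ be the normal density with
this covariance matrix and margins $\gamma_i$.

Among tables with margins $\delta_i$, let $\delta$ maximize the entropy plus the
mean of $\phi$. The maximizer is positive, because a positive table is feasible
and $-s\log s$ has infinite slope at zero. By Lagrange multipliers,
$\log\delta-\phi$ is a sum of functions of single coordinates.

Define $q$ as $\prod_ip_i$ times the right side of Equation~\ref{e:main}. Under
$\prod_ip_i$, all the $G_i$ and $Y_i$ are mutually independent. Hence $q$ is a
density with margins $p_i$, under which $G_V$ and $Y_V$ are independent with
distributions $\gamma$ and $\delta$. By construction, $\log(p/q)$ is a sum of
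integrable functions of single variables. Since $p$ and $q$ have the same one
dimensional margins, $\E_p\log(p/q)=\E_q\log(p/q)$. Unless $p=q$, the left side
is positive and the right side is negative. So $p=q$.

Finally, a function of a discrete variable cannot have a normal density, so $G_i$
has dimension zero when $X_i$ is discrete. \qed

For categorical variables we can list the models exactly. The only alternative to
the unrestricted multinomial family is to merge categories.

\begin{theorem}\label{thm:multi}
In Theorem~\ref{thm:general}, suppose that there is one type, that its state
space $\Omega$ is finite, and that a variable without parents may have any
positive distribution. Then there is a function $y$ on $\Omega$ such that, for
every finite $V$, the set $\M_V$ consists of all positive distributions of the
form
\[
\delta\big((y(x_i))_{i\in V}\big)\prod_{i\in V}r_i\big(x_i|y(x_i)\big),
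\]
where $\delta$ is a probability table and $r_i(\,\cdot\,|c)$ is a distribution on
$y^{-1}(c)$.
\end{theorem}

\pf We use the notation of Lemma~\ref{l:form}, where now $u_i=y_i=y(x_i)$. By
Theorem~\ref{thm:general}, every member of $\M_V$ has the stated form. Replacing
one dimensional margins changes the $r_i$ at will while leaving $\delta$ fixed.
It remains to show that $\delta$ is arbitrary, and we may assume that $y$ is not
constant.

Let $X_0$ be a fresh variable, independent of the others, with any positive
distribution. Let $C$ be the covariance matrix of $Y_0$. The conditional
covariance of $y_0\cdot y_1$ and $y_0\cdot y_2$ is $y_1^{\top}Cy_2$, which
therefore lies in $H$. These matrices $C$ span all symmetric matrices, as one
sees by approaching two-point distributions. Since $H$ is an algebra, it contains
all bilinear forms.

Let $v$ be the first coordinate of $y_0$. We have shown that $L$ contains the
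product of $v$ with any coordinate of any $y_i$, $i\in V$. For every $m\ge1$,
some two-point distribution of $X_0$, and hence some positive one, gives $v$ a
nonzero $m$-th cumulant. The joint conditional cumulant of $m$ such products
given $X_V$ is that number times a monomial in $y_V$. Thus $L$ contains every
polynomial in $y_V$, which is to say every function of $y_V$. This holds for
every finite $V$.

Let $I$ be the indicator of one value of $Y_V$. By Theorem~\ref{thm:L}(d) and
replacement of the $V$-margin, there is $\epsilon>0$ such that
$p\,\pi_0\,(1+\epsilon vI)\in\M_{V\cup\{0\}}$ for every $p\in\M_V$. We may
multiply the margin of $X_0$ by $1+\lambda v$ and renormalize, whenever
$|\lambda|\max|v|<1$. Since $v$ has mean zero and variance one under $\pi_0$, the
new $V$-margin is proportional to $p\,(1+\lambda\epsilon I)$. By repeating this
step we can multiply any cell of $\delta$ by any positive factor. \qed

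\section{Discussion}

The scarcity of scores like BDe and BGe might have been attributed to the
difficulty of finding conjugate priors, or of computing marginal likelihoods in
closed form. Theorems~\ref{thm:gauss} and~\ref{thm:general} involve neither a
prior nor an integral over parameters. The restriction comes from asking that
local parameters vary independently in every ordering of the variables. For
instance, the transformations $t_i$ must be known in advance. A Gaussian copula
model in which the shapes of the margins are estimated cannot satisfy our
assumptions.

The results can also be read as a counterpart to the identifiability theorems of
causal discovery. Among regular families for three or more smooth variables that
satisfy nesting and propagation, the transformed Gaussian families are the only
ones in which all orderings define the same model. In every other such family,
some distribution rules out some ordering. We do not claim that a typical
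distribution then determines the whole graph.

Several cases are not covered. Our regularity assumption excludes families whose
support depends on the parameters, and families that reach independence only on
the boundary of the parameter set. We do not know whether the latter give new
examples. Also, Theorem~\ref{thm:general} gives the form of every distribution in
the model, but does not list the sets of pairs $(\gamma,\delta)$ that can occur.
Proper subfamilies do occur, such as circularly symmetric complex normal
distributions, and binary tables that are invariant under reversing all
variables. It would be interesting to know whether all of them are obtained by
forming independent products and imposing a group of symmetries, as in the
invariant normal models of Andersson (1975).

For other kinds of data, the theorems show what has to be given up. One may
restrict the admissible orderings, as conditional Gaussian networks do. One may
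let local distributions share parameters, as the multivariate $t$ family does.
One may use infinite dimensional families. Or one may accept that graphs with the
same independence statements define different models, and let the data
distinguish between them.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersson, S. (1975). Invariant normal models. {\em Annals of Statistics},
3:132--154.

Bar-Lev, S., Bshouty, D., Enis, P., Letac, G., Lu, I., and Richards, D. (1994).
The diagonal multivariate natural exponential families and their classification.
{\em Journal of Theoretical Probability}, 7:883--929.

Barndorff-Nielsen, O. (1978). {\em Information and Exponential Families in
Statistical Theory}. Wiley.

Barndorff-Nielsen, O. and Koudou, A. (1995). Cuts in natural exponential
families. {\em Theory of Probability and Its Applications}, 40.

Bodik, J. and Chavez-Demoulin, V. (2025). Identifiability of causal graphs under
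nonadditive conditionally parametric causal models. arXiv:2303.15376.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and
minimization problems. {\em Annals of Probability}, 3:146--158.

Dawid, A. and Lauritzen, S. (1993). Hyper Markov laws in the statistical analysis
of decomposable graphical models. {\em Annals of Statistics}, 21:1272--1317.

Dempster, A. (1972). Covariance selection. {\em Biometrics}, 28:157--175.

Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet
distribution through global and local parameter independence. {\em Annals of
Statistics}, 25:1344--1369.

Geiger, D. and Heckerman, D. (1999). Parameter priors for directed acyclic
graphical models and the characterization of several probability distributions.
In {\em Proceedings of the Fifteenth Conference on Uncertainty in Artificial
Intelligence}. Revised version, arXiv:1301.6697.

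Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic
graphical models and the characterization of several probability distributions.
{\em Annals of Statistics}, 30:1412--1440. Revised version, arXiv:2105.03248.

Ghosh, D., Renooij, S., and Kononova, A. (2026). How does Bayesian causal
discovery fail? Characterising structural consequences in linear Gaussian
networks under latent confounding. arXiv:2607.09449.

Heckerman, D., Geiger, D., and Chickering, D. (1995). Learning Bayesian networks:
The combination of knowledge and statistical data. {\em Machine Learning},
20:197--243.

Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. {\em Annals of Mathematical Statistics}, 19:293--325.

Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Sch\"olkopf, B. (2008).
Nonlinear causal discovery with additive noise models. In {\em Advances in Neural
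Information Processing Systems 21}.

Kuipers, J., Moffa, G., and Heckerman, D. (2014). Addendum on the scoring of
Gaussian directed acyclic graphical models. {\em Annals of Statistics},
42:1689--1691.

Lauritzen, S. and Wermuth, N. (1989). Graphical models for associations between
variables, some of which are qualitative and some quantitative. {\em Annals of
Statistics}, 17:31--57.

Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. {\em
Mathematische Zeitschrift}, 44:612--618.

Mishra, S. and Mitra, U. (2026). On the identifiability of mixed ordinal and
exponential family causal DAGs under linear parametric models. arXiv:2609.17942.

Rudin, W. (1991). {\em Functional Analysis}, second edition. McGraw-Hill.

Shimizu, S., Hoyer, P., Hyv\"arinen, A., and Kerminen, A. (2006). A linear
non-Gaussian acyclic model for causal discovery. {\em Journal of Machine Learning
Research}, 7:2003--2030.

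van der Vaart, A. (1998). {\em Asymptotic Statistics}. Cambridge University
Press.

\endgroup
\end{document}
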